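# Reconstruction on trees: The threshold for almost every channel on a large alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symbol at the root of a $d$-ary tree is sent down every edge through a channel $M$ on $q$ symbols. We ask whether distant levels retain information about it. Counting the symbols on a level succeeds if $d|\lambda_2(M)|^2>1$ and fails if $d|\lambda_2(M)|^2<1$. Mossel showed that the positions of the symbols can help below this bound, and suggested that they may help for most channels.

We confirm this for large alphabets and locate the threshold. Choose $M$ uniformly among all $q\times q$ stochastic matrices. We give an explicit number $d_*(q)\sim(\log q)/(1-\gamma)$, where $\gamma$ is Euler's constant, with the following property. For every $\eta>0$, with probability tending to $1$ as $q\to\infty$, reconstruction is impossible for all $d\le d_*-\eta$, and succeeds with probability $1-o(1)$ for all $d\ge d_*+\eta$. So the critical degree is one of two consecutive integers, while counting requires a degree of order at least $q$. The same holds, with the corresponding $d_*$, for channels built from independent or symmetric random weights with a bounded density and an exponential moment.

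*AMS subject classifications:* Primary 60K35; Secondary 60B20, 94A15.
*Keywords:* Tree, Markov chain, Reconstruction, Random stochastic matrix, Random coding.

## 1 Introduction

### 1.1 Definitions

A *channel* on $\mathcal A=\{1,\dots,q\}$ is an irreducible aperiodic stochastic matrix $M$. We write $\nu$ for its stationary law and $\lambda_2(M)$ for an eigenvalue of second largest modulus. Let $T_d$ be the tree with root $\rho$ in which every vertex has $d$ children. The root receives a symbol $\sigma_\rho$ with law $\nu$. If a vertex has symbol $x$, its children receive independent symbols with law $M(x,\cdot)$. The configuration on level $n$ is denoted by $\sigma_{L_n}$.

**Definition 1** *Reconstruction is* **solvable** *if, for some $x,x'$, the total variation distance between the laws of $\sigma_{L_n}$ given $\sigma_\rho=x$ and given $\sigma_\rho=x'$ does not tend to $0$. It is* **count-solvable** *if the same holds when only the number of occurrences of each symbol on level $n$ is observed.*

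Solvability is monotone in $d$. We write $d_c(M)$ for the least $d$ for which it holds.

**Definition 2** *A* **weight** *is a random variable $W\ge0$ with mean $1$, a bounded density, and $\mathbf Ee^{aW}<\infty$ for some $a>0$. A* **random channel** *with weight $W$ is*
$$M(x,y)=W_{xy}\Big/\sum_{y'}W_{xy'},$$
*where the $W_{xy}$ are copies of $W$. They are either all independent, or independent for $x\le y$ with $W_{xy}=W_{yx}$.*

Symmetric weights give a reversible channel. Independent exponential weights give normalized Lebesgue measure on the set of all stochastic matrices.

Define the *information density* $\Lambda$ by $\mathbf Eg(\Lambda)=\mathbf E[Wg(\log W)]$, and put
$$I=\mathbf E\Lambda>0,\qquad V=\operatorname{Var}\Lambda>0,\qquad \kappa=\mathbf E(\Lambda-I)^3 .$$
For exponential weights, $I=1-\gamma$, $V=\pi^2/6-1$ and $\kappa=-2\sum_{j\ge2}j^{-3}$.

### 1.2 Count reconstruction

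For counts, the second eigenvalue gives the threshold.

**Theorem A (Kesten and Stigum [9]; Mossel and Peres [12])** *Reconstruction is count-solvable if $d|\lambda_2(M)|^2>1$, and is not count-solvable if $d|\lambda_2(M)|^2<1$.*

Below this bound, reconstruction also fails if the observed level is made noisy enough [8], and polynomials of low degree are asymptotically uncorrelated with the root [7]. A random channel has $|\lambda_2|=O(q^{-1/2})$ with high probability (see Section 5, and [4] for the whole spectrum). All these methods therefore need $d$ to be at least of order $q$.

### 1.3 Reconstruction

The bound in Theorem A is the threshold for solvability for the binary symmetric channel [3] and for nearly symmetric binary channels [5]. This is also true of symmetric channels on three symbols and ferromagnetic ones on four, as was proved for large $d$ in [19, 13] and for all $d$ in [14]. It is not true in general.

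**Theorem B (Mossel [11])** *Let $0<\lambda<1$ and $d\lambda>1$. For all large $q$, reconstruction on $T_d$ is solvable for the symmetric channel on $q$ symbols with second eigenvalue $\lambda$.*

When the second eigenvalue is beaten, the threshold is usually known only numerically [10] or up to a window. For proper colourings, Sly [18] proved that $d_c=q(\log q+\log\log q+O(1))$, which leaves of order $q$ candidates. See [2] for the hard-core model.

These channels are highly structured. The abstract of [11] suggests that positions matter for "maybe most" channels. Mossel and Peres [12] showed that any channel with distinct rows is solvable for large enough $d$. We determine the critical degree of a typical channel on a large alphabet.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For large real $d$, define $z=z(d)>0$ by
$$\varphi(z)=\frac{\sqrt V}{I\sqrt d},\qquad\text{that is,}\qquad z^2=\log\frac{dI^2}{2\pi V},$$
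and put
$$\Theta(d)=dI-z\sqrt{dV}-dI\,\Phi(-z)-\log\Phi(-z)+\frac{\kappa(z^2-1)}{6V}+\frac VI-1 .\tag{1}$$
Since $\Theta'(d)\to I$, for large $q$ the equation $\Theta(d)=\log q$ has a unique large solution $d_*(q)$. It satisfies
$$d_*(q)=\frac{\log q}{I}+(1+o(1))\sqrt{\frac V{I^3}\log q\,\log\log q}.$$

**Theorem 1** *Fix a weight $W$ and $\eta>0$. Let $M$ be a random channel on $q$ symbols with weight $W$, of either kind. With probability tending to $1$ as $q\to\infty$, both of the following hold.*

1. *For every $d\le d_*(q)-\eta$, reconstruction is unsolvable.*
2. *For every $d\ge d_*(q)+\eta$, reconstruction is solvable. Moreover, for every $n$, the root can be recovered from $\sigma_{L_n}$ with error probability at most $C(\log q\,\log\log q)^{-1/2}$, where $C$ depends only on $W$.*

*In particular, with probability tending to $1$, $d_c(M)=\lceil d_*(q)\rceil$ unless $d_*(q)$ is within $\eta$ of an integer.*

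Thus, for large $q$, one more child per vertex takes the optimal probability of success from $(1+o(1))/q$ to $1-o(1)$.

**Corollary 2** *There is $c>0$ such that the following holds for a fraction $1-o(1)$ of all $q\times q$ stochastic matrices, in Lebesgue measure, as $q\to\infty$. For every $d$ with $d_*(q)+1\le d\le cq$, reconstruction is solvable but not count-solvable.*

These statements are asymptotic in $q$, and we make no claim for a fixed alphabet. They follow from a deterministic result, Theorem 3 below, about quasi-random channels.

Here is a heuristic for (1). A child whose symbol is known gives on average $I$ nats about its parent, and identifying the parent takes $\log q$ nats. If a fraction $\epsilon$ of the children are unknown, the parent is unknown with probability about
$$\Phi\big((\log q-(1-\epsilon)dI)/\sqrt{dV}\big).$$
The small fixed points of this map disappear through a tangency at $\epsilon=\Phi(-z)$, as in the calculation of the $k$-core threshold [16]. This accounts for the first three terms of (1). The other terms come from competing symbols, skewness, the random number of unknown children, and children that are only partly known.

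The proof has two difficulties. The same matrix acts on every edge, so the law of the posterior depends on $M$ in a way that we cannot describe. Our estimates must therefore be uniform over all such laws. Also, fixing $d$ to within $o(1)$ requires probabilities to within $o(1/\log q)$.

We borrow information-density bounds and normal approximations from channel coding [20, 17]. The truncated moment calculation is of the kind used for the random energy model [6]. The final contraction is in the spirit of [8].

Section 2 compares the channel with one that has fresh weights on every edge. Section 3 derives a one-dimensional recursion, and Section 4 solves it. Section 5 proves that random channels are quasi-random.

## 2 Random coding methods

Write $\ell=\log q$ and $k=\lceil\exp(\ell^{1/100})\rceil$, and assume that $q$ is large. The constants $c,C>0$ may change from line to line. They, and all error terms, depend only on $W$ and on the constant $C_0$ below. A quantity is **negligible** if it is $O(k^{-c})$. It remains negligible when multiplied by a power of $\ell$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

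Put $\psi(x,y)=M(x,y)/\nu(y)$, and let $(W_y)_{y\in\mathcal A}$ be fresh independent copies of $W$. For a probability vector $\mu$, define
$$m_\mu(x)=\sum_y\mu(y)\psi(x,y),\qquad \tilde m_\mu=1+\sum_y\mu(y)(W_y-1).$$
We also use $\tilde m_\mu$ for nonnegative vectors $\mu$ of mass less than $1$.

A **list** is a probability vector whose entries are multiples of $1/k$. A **cell** is an interval $[j/k,(j+1)/k)$ that meets $[0,\ell^2]$. There are at most $k^2$ cells. For a cell $B$, put
$$e_B(x,\mu)=\mathbf 1\{m_\mu(x)\in B\}-\mathbf P[\tilde m_\mu\in B].$$

**Definition 3** *A channel with positive entries is* **$(W,C_0)$-quasi-random** *if the following hold.*

- **(Q1)** *For all $x,y$, we have $|q\nu(x)-1|\le q^{-1/3}$, $\psi(x,y)\le\ell^2$ and $\|\psi(x,\cdot)\|_\nu\le C_0$.*
- **(Q2)** *For $x\ne x'$, we have $\sum_y\sqrt{M(x,y)M(x',y)}\le1-1/C_0$.*
- **(Q3)** *If $\nu(f)=0$, then $\|Mf\|_\nu^2\le C_0\|f\|_\nu^2/q$.*
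- **(Q4)** *Let $N=k^{50}$. For every cell $B$, all distinct symbols $x_1,\dots,x_N$, and all lists $\mu_1,\dots,\mu_N$ with pairwise disjoint supports, $|\sum_{i,j}e_B(x_i,\mu_j)|\le k^{-20}N^2$.*

**Theorem 3** *Given a weight $W$, a constant $C_0$ and $\eta>0$, both conclusions of Theorem 1 hold for every $(W,C_0)$-quasi-random channel on sufficiently many symbols.*

**Proposition 4** *For every weight $W$ there is $C_0$ such that a random channel with weight $W$, of either kind, is $(W,C_0)$-quasi-random with probability tending to $1$.*

These two results imply Theorem 1. Condition (Q3) gives $|\lambda_2|^2\le C_0/q$, so Corollary 2 follows from Theorem A.

Until the end of Section 4, $M$ is quasi-random and $d$ is an integer with $|d-d_*(q)|\le2$. Then $d\sim\ell/I$ and $z^2=\log\ell+O(1)$. By (1),
$$u_*:=dI\,\Phi(-z)\sim\frac{\sqrt{dV}}{z},\qquad \bar u:=dI-\ell-z\sqrt{dV}=u_*+O(\log\ell).\tag{2}$$

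We next recall the posterior recursion. Let $Q$ be a law on probability vectors with mean $\nu$. We view it as the law of the posterior of a vertex given an observation below it.

Let a parent have symbol $X\sim\nu$. Given $X=x$, the posteriors $\mu_1,\dots,\mu_d$ of its children are independent with law $m_\mu(x)Q(d\mu)$. Put
$$Y_x=\prod_{j=1}^dm_{\mu_j}(x),\qquad T_x=\log(\nu(x)Y_x),\qquad Z=\sum_xe^{T_x}.$$
The posterior of $X$ is $\mu'(x)=e^{T_x}/Z$, and we denote its law by $\Gamma Q$. The posterior of $\sigma_\rho$ given $\sigma_{L_n}$ has law $Q_n=\Gamma^nQ_0$, where $Q_0$ is the law of $\delta_X$.

The joint law of the $\mu_j$ is $ZQ^d$, where $Q^d$ denotes the product measure. Given the $\mu_j$, the symbol $X$ has law $\mu'$. Hence, for $a>0$ and bounded functions $f_x$,
$$\mathbf P[Z\le a]\le a,\qquad \mathbf E\sum_x\mu'(x)f_x(\mu')=\mathbf Ef_X(\mu').\tag{3}$$

Let $G_i(m)=m(\log m)^i$ and $h_i(m)=G_i(m)/(m-1)$ for $i=1,2$. Define
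$$J_i(\mu)=\mathbf EG_i(\tilde m_\mu),\qquad j_{i,x}(\mu)=\mathbf E[(W_x-1)h_i(\tilde m_\mu)].$$
We follow $Q$ through its two **deficits**
$$u(Q)=d(I-\mathbf E_QJ_1),\qquad u_2(Q)=d(V+I^2-\mathbf E_QJ_2).$$
Both vanish at $Q_0$.

**Lemma 5**

(a) *We have $J_i(\mu)=\sum_x\mu(x)j_{i,x}(\mu)$. The functions $J_i$ and $j_{i,x}$ are uniformly bounded and uniformly $\frac12$-Hölder for $\|\cdot\|$. Also $|j_{i,x}(\mu)|\le C\mu(x)^{1/2}$.*

(b) *For a probability vector $\mu$ and $\delta>0$,*
$$I-J_1(\mu)\ge c(1-\|\mu\|^2),\qquad 0\le J_1(\mu)\le I\sum_{x:\mu(x)\ge\delta}\mu(x)+C\delta .$$

**Proof:** The identity in (a) is $G_i(m)=(m-1)h_i(m)$. Since $h_i'\in L^2(0,\infty)$, the function $h_i$ is $\frac12$-Hölder. Moreover,
$$\mathbf E(\tilde m_\mu-\tilde m_{\bar\mu})^2=\operatorname{Var}(W)\,\|\mu-\bar\mu\|^2 .$$
The Cauchy–Schwarz inequality now gives the Hölder bounds, and comparison with $\mu=0$ gives boundedness. If $\mu(x)=0$, then $j_{i,x}(\mu)=0$ by independence. Setting this coordinate to zero gives the last bound in (a).

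For (b), the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$I-J_1(\mu)\ge\mathbf E\sum_y\mu(y)\big(\sqrt{W_y}-\sqrt{\tilde m_\mu}\big)^2\ge(1-\|\mu\|^2)\operatorname{Var}\sqrt W .$$
The function $J_1$ is nonnegative and convex, and is at most $\min(I,\operatorname{Var}(W)\|\mu\|^2)$. To obtain the last bound, write $\mu$ as a mixture of its normalized restrictions to the atoms of size at least $\delta$ and to the other atoms. □

The next lemma allows us to work with lists.

**Lemma 6** *For every $Q$ with mean $\nu$ there is a law $\hat Q$ on lists, with mean $\nu$, with the following property. The quantities $u$, $u_2$ and $\mathbf E\|\mu\|^2$ differ negligibly between $Q$ and $\hat Q$, and between $\Gamma Q$ and $\Gamma\hat Q$.*

**Proof:** For a child with posterior $\mu$, reveal also the empirical measure $\hat\mu$ of its true symbol together with $k-1$ independent samples from $\mu$. Given $\mu$, this is the empirical measure of $k$ independent samples. It is also the child's new posterior. Let $\hat Q$ be its law. Then $\mathbf E\|\hat\mu-\mu\|^2\le1/k$.

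By (Q1), the conditional mutual information of $X$ and $\hat\mu$ given $\mu$ is
$$\mathbf E\sum_x\nu(x)m_{\hat\mu}(x)\log\frac{m_{\hat\mu}(x)}{m_\mu(x)}\le\mathbf E\sum_x\nu(x)\frac{\operatorname{Var}(m_{\hat\mu}(x)\mid\mu)}{m_\mu(x)}\le\frac{\ell^2}k .$$
Here $\mu\sim Q$, and $\hat\mu$ is sampled from $\mu$.

The children are independent given $X$, so together they add at most $d\ell^2/k$ nats. By Pinsker's inequality, the old and new posteriors of $X$ are at negligible mean square distance. Now apply Lemma 5(a). □

Define $\Lambda_\mu$ by $\mathbf Eg(\Lambda_\mu)=\mathbf E[\tilde m_\mu g(\log\tilde m_\mu)]$. Each of its moments is bounded uniformly in $\mu$.

The **ideal scores** $T^0,T^1,T^2$ are generated as follows. Draw $\mu_1,\dots,\mu_d$ independently from $Q$. Given these, let the three scores be independent, each distributed as $\sum_j\Lambda_{\mu_j}-\ell$ with independent summands.

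**Lemma 7** *Let $Q$ be a law on lists with mean $\nu$. To every sequence $\mathbf x$ of at most two symbols one can assign a set $E(\mathbf x)$ of at most $k^{60}$ symbols, containing the entries of $\mathbf x$, so that the following holds.*

*Let $p\le2$, and suppose that $x_i\notin E(x_0,\dots,x_{i-1})$ for $0\le i\le p$. Then the mass of $Y_{x_0}\cdots Y_{x_p}Q^d$ differs negligibly from $1$. Under the normalized measure, $(T_{x_0},\dots,T_{x_p})$ can be coupled with $(T^0,\dots,T^p)$ so that, outside an event of negligible probability, the two vectors differ negligibly.*

**Proof:** Fix a cell $B$ and a function $\omega$ from lists to $[0,1]$. We claim that fewer than $2N$ symbols $x$ satisfy
$$|\mathbf E_Q[\omega(\mu)e_B(x,\mu)]|>2k^{-20}.\tag{4}$$
Otherwise (4) holds with the same sign, say positive, on a set $S$ of $N$ symbols. Call a list *bad* if the average of $e_B(x,\mu)$ over $x\in S$ exceeds $k^{-20}$.

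By (Q4), a maximal family of bad lists with disjoint supports has fewer than $N$ members. So some set of at most $Nk$ symbols meets the support of every bad list. Since $Q$ has mean $\nu$,
$$Q[\mu(y)>0]\le k\nu(y)\le2k/q .$$
Thus $Q[\text{bad}]\le2Nk^2/q<k^{-20}$. Averaging over $S$ contradicts (4), which proves the claim.

Now let $\omega$ range over products of at most two factors. Each factor is either $\mathbf 1\{m_\mu(x_i)\in B'\}$ or $\mathbf P[\tilde m_\mu\in B']$, where $x_i$ is an entry of $\mathbf x$ and $B'$ is a cell. Let $E(\mathbf x)$ consist of the entries of $\mathbf x$ and all $x$ satisfying (4) for some such $\omega$ and some $B$. Its size is $O(k^{56})$.

Replacing the indicators one at a time, starting from the last, gives
$$\Big|Q[m_\mu(x_i)\in B_i\text{ for all }i]-\mathbf E_Q\prod_i\mathbf P[\tilde m_\mu\in B_i]\Big|\le6k^{-20}.$$
There are at most $k^6$ tuples of cells. So the two laws on tuples of cells are at negligible total variation distance.

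Weight both laws by the product of the coordinates. On the cells this product is $O(\ell^6)$, and it varies by $O(\ell^4/k)$ within a tuple of cells. The ideal variables have bounded moments, so their weighted mass outside the cells is negligible. The two weighted laws on tuples of cells are therefore still negligibly far apart. The ideal one has mass $1$.

Tuples with a coordinate below $k^{-1/2}$ have negligible weighted mass. On all other tuples, the cells determine the logarithms of the coordinates to within $O(k^{-1/2})$. Take the product of $d$ such couplings, and use $\log\nu(x)=-\ell+O(q^{-1/3})$. □

## 3 The recursion for the deficit

For a deficit $u$, put
$$\zeta=\frac{dI-\ell-u}{\sqrt{dV}}=z+\frac{\bar u-u}{\sqrt{dV}},\qquad \epsilon=\Phi(-\zeta),\qquad b(u)=\frac{\zeta u(I^2-V)}{2I\sqrt{dV}}-\frac{\kappa(\zeta^2-1)}{6V}.$$
Call $Q$ **admissible** if its mean is $\nu$ and
$$u(Q)\le2u_*,\qquad\Big|u_2(Q)-\frac{V+I^2}I\,u(Q)\Big|\le(\log\ell)^2 .$$
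The estimates below are unaffected if these two bounds are increased by $1$, so Lemma 6 can be applied freely. By (2), an admissible law satisfies
$$\zeta=z+O(1/z),\qquad\varphi(\zeta)\asymp\ell^{-1/2},\qquad\epsilon\asymp(\ell\log\ell)^{-1/2},\qquad b(u)=O(\log\ell).$$

We first estimate the ideal scores.

**Lemma 8** *Let $u=u(Q)$.*

(a) *Suppose that $\zeta\ge0$ and $|t|\le\ell^{0.2}$. If $T$ is one of the ideal scores and $H$ is an event determined by the other two, then*
$$\mathbf P[T\le t,\ H]=(1+O(\ell^{-c}))\,\epsilon\,\mathbf P[H]+O(\ell^{-10}).$$

(b) *If $\zeta<0$ and $u\le\ell^{0.9}$, then $\mathbf P[T^0\le-21\log\ell]\ge\frac12-o(1)$. If $u>\ell^{0.9}$, then $\mathbf P[T^0>-21\log\ell]\le\ell^{-10}$.*

(c) *If $Q$ is admissible and $|t|\le(\log\ell)^2$, then*
$$\mathbf P[T^0\le t]=\epsilon+\frac{\varphi(\zeta)}{\sqrt{dV}}\,(t+b(u))+O(\ell^{-1-c}).$$

**Proof:** To generate $\Lambda_\mu$, choose $y\sim\mu$, replace $W_y$ by a size-biased copy $W^*$, and take $\log\tilde m_\mu$. Thus $\Lambda_\mu=\log W^*+D$, where $\log W^*$ is a copy of $\Lambda$ independent of $\mu$.

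Since $\mathbf E[1/W^*]=1$, we have $\mathbf E|e^D-1|\le2(1-\|\mu\|^2)$. Also $\min(1,|D|)\le2|e^D-1|$, and $D$ has bounded moments. Averaging over $\mu\sim Q$, the Cauchy–Schwarz inequality and Lemma 5(b) give
$$\mathbf ED=-u/d,\qquad \mathbf ED^2\le C(u/d)^{1/2}.\tag{5}$$
Each score can therefore be written as
$$T=P+\Delta-u-\ell .$$
Here $P$ is a sum of $d$ independent copies of $\Lambda$, and is independent of the other two scores. The variable $\Delta$ is centered. By Rosenthal's inequality, $\mathbf E|\Delta|^p\le C_p((du)^{p/4}+d)$ for every $p\ge2$.

In (a) we have $u=O(\sqrt{\ell\log\ell})$. So $|\Delta|\le\ell^{0.4}$ outside an event of probability $O(\ell^{-10})$. The variable $\Lambda$ has exponential moments, and Cramér's theorem [15, Ch. VIII] gives
$$\mathbf P\big[P\le dI-y\sqrt{dV}\big]=\Phi(-y)\big(1+O((1+|y|^3)/\sqrt d)\big),\qquad -1\le y\le\log\ell .$$
We have $0\le\zeta\le z+1$. Changing $y=\zeta$ by $O(\ell^{-0.1})$ therefore multiplies $\Phi(-y)$ by $1+O(\ell^{-c})$. This proves (a).

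In the first case of (b), $\Delta/\sqrt\ell\to0$ in probability, and the central limit theorem applies to $P$. In the second case, $\mathbf ET^0\le-\ell^{0.9}/2$. The $p$th central moment of $T^0$ is $O(\ell^{p/2})$ for every $p$, so Markov's inequality applies.

For (c) we use the following form of the Edgeworth expansion [15, Ch. VI, Theorem 1]. Consider a family of laws with variances $s^2$ bounded below and with bounded fifth absolute moments. Suppose that, for every $\delta>0$, the moduli of their characteristic functions are uniformly bounded away from $1$ outside $[-\delta,\delta]$. Then, uniformly, the standardized sum of $d$ independent copies has distribution function
$$\Phi(x)-\varphi(x)\Big(\frac{\kappa'(x^2-1)}{6s^3\sqrt d}+O\Big(\frac{1+|x|^5}d\Big)\Big)+O(d^{-3/2}),\tag{6}$$
where $\kappa'$ is the third cumulant.

Apply this to $\Lambda_\mu$ with $\mu\sim Q$. By Lemma 5(b), $\mu$ has an atom of size at least $\frac12$ with probability $1-o(1)$. In that case $\tilde m_\mu$ has a uniformly bounded density. So the law of $\Lambda_\mu$ has a component of mass at least $\frac12$ with a uniformly bounded density on a fixed bounded interval. This gives the condition on characteristic functions.

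The mean of $\Lambda_\mu$ is $I-u/d$, and its second moment is $V+I^2-u_2/d$. Admissibility and (5) give
$$s^2=V+\frac{u(I^2-V)}{dI}+O\Big(\frac{(\log\ell)^2}\ell\Big),\qquad\kappa'=\kappa+O(\ell^{-c}).$$
The standardized value of $t$ is therefore
$$x=-\zeta+\frac1{\sqrt{dV}}\Big(t+\frac{\zeta u(I^2-V)}{2I\sqrt{dV}}\Big)+O(\ell^{-0.9}).$$
Substitute this in (6), expand about $-\zeta$, and use $\varphi(\zeta)\asymp\ell^{-1/2}$. □

The main estimate says that the deficit follows the map
$$F(u)=dI\epsilon+\frac{\varphi(\zeta)}{\varphi(z)}\Big(\log\epsilon+1-\frac{V+I^2}{2I}+b(u)\Big).$$

**Proposition 9** *Uniformly over admissible $Q$,*
$$u(\Gamma Q)=F(u(Q))+o(1),\qquad u_2(\Gamma Q)=\frac{V+I^2}I\,u(\Gamma Q)+O(\log\ell).$$

**Proof:** By Lemma 6, we may assume that $Q$ is supported on lists. The event $X\in E(\emptyset)$ has negligible probability, and we work on its complement.

*Step 1: the competing symbols.* Write $Z=e^{T_X}+Z_1+Z_2+Z_3$, where
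$$Z_1=\sum_{\substack{x\notin E(X)\\T_x\le-\ell^{0.1}}}e^{T_x},\qquad Z_2=\sum_{\substack{x\notin E(X)\\T_x>-\ell^{0.1}}}e^{T_x},\qquad Z_3=\sum_{x\in E(X)\setminus\{X\}}e^{T_x}.$$

We begin with $Z_3$. Draw $\mu\sim Q$, and then draw $y,y'$ independently from $\mu$. Each of $y,y'$ has law $\nu$. By (Q1) and Lemma 5(b), uniformly in $x$,
$$\mathbf E|m_\mu(x)-\psi(x,y)|\le\mathbf E|\psi(x,y')-\psi(x,y)|\le2C_0\,\mathbf P[y\ne y']^{1/2}=o(1).$$
Together with (Q2), this gives $\mathbf E_Q\sqrt{m_\mu(x)m_\mu(x')}\le1-c$ for $x\ne x'$. It follows that
$$\mathbf E(Z_3e^{-T_X})^{1/2}\le2k^{60}(1-c)^d .$$
So $Z_3e^{-T_X}$ is negligible outside an event of negligible probability.

Given $X=x_0$, the children have law $Y_{x_0}Q^d$. Lemma 7 with $p=1$ therefore gives
$$\mathbf E[Z_1+Z_2]\le2.\tag{7}$$
In particular, outside an event of negligible probability, every term of $Z_2$ has $T_x\le\ell^{0.1}$. Let $Z_2'$ be the sum of the terms of $Z_2$ that satisfy this bound.

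Let $H=\{|T_X|\le40\log\ell\}$. By Lemma 7, the estimate in Lemma 8(c) also holds for $T_X$. Hence $\mathbf P[H]\asymp(\log\ell)/\ell$, and negligible changes in the endpoints defining $H$ alter this by $O(\ell^{-1-c})$. Lemmas 7 and 8(a) now give
$$\begin{aligned}
\mathbf E[Z_1;H]&=(1+O(\ell^{-c}))\,\epsilon\,\mathbf P[H],\\
\mathbf E[Z_1^2;H]&=(1+O(\ell^{-c}))\,\epsilon^2\,\mathbf P[H],\\
\mathbf E[Z_2';H]&=O(\ell^{-c})\,\epsilon\,\mathbf P[H].
\end{aligned}$$
In the second line we used Lemma 7 with $p=2$ for the pairs $(x,x')$ with $x'\notin E(X,x)$. The remaining pairs contribute at most $k^{60}e^{-\ell^{0.1}}\mathbf EZ_1$, which is negligible.

By the inequalities of Chebyshev and Markov, outside an event of probability $O(\ell^{-1-c})$ we have
$$|Z_1-\epsilon|+Z_2+Z_3\le\ell^{-c}\epsilon\qquad\text{on }H.\tag{8}$$

*Step 2: the posterior seen from the true symbol.* Put $w^\circ=e^{T_X}/(e^{T_X}+\epsilon)$. We claim that
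$$\mathbf E\,|j_{i,X}(\mu')-j_{i,X}(w^\circ\delta_X)|=O(\ell^{-1-c}).\tag{9}$$
We consider three cases, and use Lemma 5(a) in each.

- Suppose that $H$ and (8) hold. The terms of $Z_1$ are at most $e^{-\ell^{0.1}}$, so their contribution to $\|\mu'\|$ is negligible. Hence $\|\mu'-w^\circ\delta_X\|\le C\ell^{-c}$. This case contributes $O(\ell^{-c})\mathbf P[H]$.
- Suppose that $T_X<-40\log\ell$. By (3), $Z\ge\ell^{-10}$ outside an event of probability $\ell^{-10}$. Then $\mu'(X)$ and $w^\circ$ are at most $\ell^{-30}$, so both terms in (9) are $O(\ell^{-15})$.
- Suppose that $T_X>40\log\ell$. By (7), $Z_1+Z_2\le\ell^{10}$ outside an event of probability $2\ell^{-10}$. Then both $\mu'$ and $w^\circ\delta_X$ are within $O(\ell^{-30})$ of $\delta_X$.

The functions $j_{i,x}$ are bounded, so the exceptional events contribute $O(\ell^{-1-c})$. This proves (9).

*Step 3: integration.* For real $s$, put $w=1/(1+e^{-s})$ and
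$$g_i(s)=\mathbf EG_i(W)-j_{i,x}(w\delta_x)=\mathbf EG_i(W)-\frac{\mathbf EG_i(1-w+wW)}w .$$
By Lemma 5(a),
$$|g_i(s)-\mathbf EG_i(W)\,\mathbf 1\{s<0\}|\le Ce^{-|s|/2}.\tag{10}$$
By (3), $\mathbf EJ_i(\mu')=\mathbf Ej_{i,X}(\mu')$. So (9) gives
$$u(\Gamma Q)=d\,\mathbf Eg_1(T_X-\log\epsilon)+o(1),\qquad u_2(\Gamma Q)=d\,\mathbf Eg_2(T_X-\log\epsilon)+o(1).$$
Lemma 8(c) and (10) show that these are $dI\epsilon+O(\log\ell)$ and $d(V+I^2)\epsilon+O(\log\ell)$, respectively. This proves the second assertion.

Since $G_1$ is convex and $G_1(1)=0$, the function $g_1$ decreases from $I$ to $0$. Let $\xi$ be an independent variable with $\mathbf P[\xi>s]=g_1(s)/I$. By (10), it has exponential tails. Using Lemma 8(c) and $dI/\sqrt{dV}=1/\varphi(z)$, we obtain
$$u(\Gamma Q)=dI\,\mathbf P[T_X<\log\epsilon+\xi]+o(1)=dI\epsilon+\frac{\varphi(\zeta)}{\varphi(z)}\big(\log\epsilon+\mathbf E\xi+b(u)\big)+o(1).$$

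It remains to compute $\mathbf E\xi$. The logistic law, whose distribution function is $w(s)$, has mean zero. So $\mathbf E\xi=\int(w(s)-\mathbf P[\xi\le s])\,ds$. Put $G(x)=x\log x-x+1$ and substitute $ds=dw/(w(1-w))$. This gives
$$I\,\mathbf E\xi=\mathbf EK(W),\qquad K(x)=\int_0^1\Big(G(x)-\frac{G(1-w+wx)}{w^2}\Big)\frac{dw}{1-w}.$$
The integrand has the sign of $1-x$, which justifies the change in the order of integration. We have $K(1)=K'(1)=0$ and
$$K''(x)=\frac{1-x}x\int_0^1\frac{dw}{1-w+wx}=-\frac{\log x}x .$$
Thus $K(x)=G(x)-\frac12x(\log x)^2$, and $\mathbf E\xi=1-(V+I^2)/(2I)$. □

Beyond the admissible range, cruder estimates suffice. For a law $Q$ with mean $\nu$, put $r(Q)=\mathbf E_Q\|\mu-\nu\|^2$. Note that $r(Q)\le\mathbf E_Q\|\mu\|^2$.

**Lemma 10** *If $Q$ has mean $\nu$ and $u(Q)\ge2u_*$, then $u(\Gamma Q)\ge1.1\,u(Q)$ or $r(\Gamma Q)\le\ell^{-9}$.*

**Proof:** By Lemma 6, we may work with lists, with $u\ge2u_*-1$. Put $\alpha=\mathbf P[T^0\le-21\log\ell]$.

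If $T_X\le-20\log\ell$ and $\mu'(X)\ge\ell^{-10}$, then $Z\le\ell^{-10}$. So (3) and Lemma 7 give
$$\mathbf P[\mu'(X)\ge\ell^{-10}]\le1-\alpha+2\ell^{-10}.$$
Using (3) again, together with Lemma 5(b), we obtain
$$u(\Gamma Q)\ge dI\alpha-o(1),\qquad\mathbf E\|\mu'\|^2=\mathbf E\mu'(X)\le1-\alpha+3\ell^{-10}.$$
If $u>\ell^{0.9}$, Lemma 8(b) gives the second alternative. If $u\le\ell^{0.9}$ and $\zeta<0$, it gives $u(\Gamma Q)\ge dI/3$, and hence the first.

Finally, suppose that $\zeta\ge0$. Lemma 8(a) gives $\alpha\sim\Phi(-\zeta)$. Put $x=z-\zeta=(u-\bar u)/\sqrt{dV}$. By (2), $(1-o(1))/z\le x\le z$ and $u-\bar u\ge(\frac12-o(1))u$. Therefore
$$dI\,\Phi(-\zeta)=u_*+\sqrt{dV}\int_0^xe^{zs-s^2/2}\,ds\ge u_*+(u-\bar u)\Big(1+\frac{zx}4\Big)\ge\Big(\frac98-o(1)\Big)u .$$
This gives the first alternative. □

All estimates so far have additive errors. The next one has none, so it can be iterated down to zero.

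**Lemma 11** *If $r(Q_n)\le\ell^{-9}$, then $r(Q_{n+2})\le r(Q_n)/2$.*

**Proof:** Let $h$ be the mutual information of $\sigma_\rho$ and $\sigma_{L_{n+1}}$. The subtrees of the children are independent given the root, and $m_\mu-1=M(\mu/\nu-1)$. By (Q1) and (Q3),
$$h\le d\,\mathbf E_{Q_n}\|m_\mu-1\|_\nu^2\le Cd\,r(Q_n)\le C\ell^{-8}.$$
By (Q1) and Pinsker's inequality, for every $x$,
$$\mathbf E_{Q_{n+1}}(m_\mu(x)-1)^2\le2\ell^4h .$$

In the rest of the proof, integrals are with respect to $Q_{n+1}^d$. Since $m_\mu(x)$ has mean $1$,
$$\int(Y_x-1)^2\le(1+2\ell^4h)^d-1\le4d\ell^4h=:\beta .$$
The variable $Z$ is the $\nu$-average of the $Y_x$. Hence $\int(Z-1)^2\le\beta$ and $\int\sum_x\nu(x)(Y_x-Z)^2\le\beta$. Now
$$r(Q_{n+2})=\int Z\,\|\mu'-\nu\|^2=\int\frac1Z\sum_x\nu(x)^2(Y_x-Z)^2 .$$
The region $Z\ge q^{-1/2}$ contributes at most $2q^{-1/2}\beta$. Its complement has measure at most $4\beta$, and there the integrand is at most $2q^{-1/2}$. Thus
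$$r(Q_{n+2})\le10q^{-1/2}\beta\le Cq^{-1/2}\ell^6\,r(Q_n).\qquad\square$$

## 4 Proof of Theorem 3

We may assume that $\eta<1$. By monotonicity, it suffices to treat $d=\lceil d_*+\eta\rceil$ and $d=\lfloor d_*-\eta\rfloor$. In these two cases, $\ell-\Theta(d)$ is at most $-I\eta/2$ and at least $I\eta/2$, respectively.

We first study $F$ on $[0,2u_*]$. Write $F=F_0+F_1$, where $F_0(u)=dI\,\Phi(-\zeta)$. Differentiating gives
$$F_0'=\frac{\varphi(\zeta)}{\varphi(z)}\ge c,\qquad F_0'(\bar u)=1,\qquad F_0''\ge c\ell^{-1/2},\qquad|F_1'|\le C\ell^{-1/2}(\log\ell)^2 .$$
So $F$ is increasing, and
$$F(u)-u\ge F(\bar u)-\bar u+\ell^{-1/2}\big(c(u-\bar u)^2-C(\log\ell)^2|u-\bar u|\big)\ge F(\bar u)-\bar u-o(1).\tag{11}$$

At $u=\bar u$ we have $\zeta=z$, and (2) gives $z\bar u/\sqrt{dV}\to1$. Since
$$1-\frac{V+I^2}{2I}+\frac{I^2-V}{2I}=1-\frac VI,$$
comparison with (1) yields
$$F(\bar u)-\bar u=\ell-\Theta(d)+o(1).\tag{12}$$

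Put $u^{(n)}=u(Q_n)$. The law $Q_0$ is admissible, and $u^{(0)}=0$. By Proposition 9, $Q_n$ remains admissible as long as $u^{(n)}\le2u_*$.

Suppose that $d=\lceil d_*+\eta\rceil$. If $u^{(n)}\le\bar u$, then Proposition 9 and (12) give
$$u^{(n+1)}\le F(\bar u)+o(1)\le\bar u .$$
So $u^{(n)}\le\bar u$ for all $n$. The most likely root symbol is correct with probability at least $\mathbf E_{Q_n}\|\mu\|^2$. By Lemma 5(b) and (2),
$$\mathbf E_{Q_n}\|\mu\|^2\ge1-C\bar u/d\ge1-C(\ell\log\ell)^{-1/2}.$$
In particular, reconstruction is solvable.

Suppose now that $d=\lfloor d_*-\eta\rfloor$. By Proposition 9, (11) and (12), the deficit grows by at least $I\eta/4$ at each step until it exceeds $2u_*$. It can never exceed $dI$. Lemma 10 therefore gives an $n$ with $r(Q_n)\le\ell^{-9}$.

By Lemma 11, $r(Q_{n+2j})\to0$ as $j\to\infty$. So the posterior of the root converges to $\nu$ along these levels. The total variation distances in Definition 1 are nonincreasing in the level, so they tend to $0$. Reconstruction is unsolvable. □

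## 5 Proof of Proposition 4

Let $\mathbf W=(W_{xy})$, and let $\mathbf J$ be the all-ones matrix. The following hold with probability tending to $1$, for both kinds of random channel.

- All entries are positive and $O(\ell)$.
- All row and column sums are $q(1+O(\ell q^{-1/2}))$.
- For all $x$, $\sum_yW_{xy}^2\le Cq$.
- For all $x\ne x'$, $\sum_y\sqrt{W_{xy}W_{x'y}}\le q\big((\mathbf E\sqrt W)^2+o(1)\big)$.
- The operator norm of $\mathbf W-\mathbf J$ is at most $C\sqrt q$.

The first four follow from moment bounds for sums of independent variables and a union bound. The last holds for independent or symmetric arrays with centered, identically distributed entries of finite fourth moment [21, 1]. Since $\mathbf E\sqrt W<1$, we obtain (Q2).

Let $R$ be the diagonal matrix of row sums divided by $q$. Then $M=R^{-1}\mathbf W/q$, so $M-\mathbf J/q$ has operator norm $O(\ell q^{-1/2})$. If $\nu_0$ is the uniform law, then
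$$\nu-\nu_0=(\nu-\nu_0)M+(\nu_0M-\nu_0).$$
The entries of the last term are $O(\ell q^{-3/2})$. The vector $\nu-\nu_0$ has sum zero, so taking norms gives $\|\nu-\nu_0\|=O(\ell/q)$.

Each column of $M$ has norm $O(\ell q^{-1/2})$. The same identity therefore gives $q\nu(y)=1+O(\ell^2q^{-1/2})$. Hence
$$\psi(x,y)=W_{xy}(1+O(q^{-1/3})),\tag{13}$$
and (Q1) follows.

If $\nu(f)=0$, then $|\nu_0(f)|\le C\ell\|f\|/q$. Also,
$$Mf-\nu_0(f)\mathbf 1=R^{-1}(\mathbf W-\mathbf J)f/q+\nu_0(f)(R^{-1}\mathbf 1-\mathbf 1).$$
The right side has norm at most $Cq^{-1/2}\|f\|$. Since $\nu(Mf)=0$, subtracting a constant from $Mf$ cannot decrease its $L^2(\nu)$ norm. This proves (Q3).

It remains to prove (Q4). By (13), $m_\mu(x)$ is within $q^{-1/4}$ of $\sum_y\mu(y)W_{xy}$. Let $B^+$ and $B^-$ be the cell $B$ enlarged and shrunk by $q^{-1/4}$ at each end. For a list $\mu$, the density of $\tilde m_\mu$ is at most $Ck$. So
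$$\mathbf P[\tilde m_\mu\in B^+\setminus B^-]\le k^{-20}/2 .$$
It is therefore enough to show that all the sums
$$\sum_{i,j=1}^N\mathbf 1\Big\{\sum_y\mu_j(y)W_{x_iy}\in B^\pm\Big\}$$
are within $k^{-20}N^2/2$ of their means.

Each sum depends on at most $N^2k$ independent weights. The symbols are distinct and the lists have disjoint supports, so changing one weight changes the sum by at most $2$, also in the symmetric case. By the bounded differences inequality, the probability of a larger deviation is at most
$$2\exp(-N^2k^{-41}/8)=2\exp(-Nk^9/8).$$
There are at most $2k^2q^{N(k+1)}$ such sums. A union bound completes the proof. □

## References

[1] Bai, Z. D. and Yin, Y. Q. (1988) Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix, *Ann. Probab.* **16**, 1729–1741.

[2] Bhatnagar, N., Sly, A. and Tetali, P. (2010) Reconstruction threshold for the hardcore model, arXiv:1004.3531.

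[3] Bleher, P. M., Ruiz, J. and Zagrebnov, V. A. (1995) On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice, *J. Stat. Phys.* **79**, 473–482.

[4] Bordenave, C., Caputo, P. and Chafaï, D. (2012) Circular law theorem for random Markov matrices, *Probab. Theory Related Fields* **152**, 751–779.

[5] Borgs, C., Chayes, J., Mossel, E. and Roch, S. (2006) The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels, *Proc. 47th FOCS*, 518–530.

[6] Derrida, B. (1981) Random-energy model: An exactly solvable model of disordered systems, *Phys. Rev. B* **24**, 2613–2626.

[7] Huang, H. and Mossel, E. (2025) Optimal low degree hardness for broadcasting on trees, arXiv:2502.04861.

[8] Janson, S. and Mossel, E. (2004) Robust reconstruction on trees is determined by the second eigenvalue, *Ann. Probab.* **32**, 2630–2649.

[9] Kesten, H. and Stigum, B. P. (1966) Additional limit theorems for indecomposable multidimensional Galton–Watson processes, *Ann. Math. Statist.* **37**, 1463–1481.

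[10] Mézard, M. and Montanari, A. (2006) Reconstruction on trees and spin glass transition, *J. Stat. Phys.* **124**, 1317–1350.

[11] Mossel, E. (2001) Reconstruction on trees: Beating the second eigenvalue, *Ann. Appl. Probab.* **11**, 285–300.

[12] Mossel, E. and Peres, Y. (2003) Information flow on trees, *Ann. Appl. Probab.* **13**, 817–844.

[13] Mossel, E., Sly, A. and Sohn, Y. (2023) Exact phase transitions for stochastic block models and reconstruction on trees, *Proc. 55th STOC*.

[14] OpenAI (2026) The exact reconstruction threshold for the three-state symmetric channel; The reconstruction threshold for the ferromagnetic four-state Potts model. Preprints, github.com/openai/math.

[15] Petrov, V. V. (1975) *Sums of Independent Random Variables*, Springer-Verlag.

[16] Pittel, B., Spencer, J. and Wormald, N. (1996) Sudden emergence of a giant $k$-core in a random graph, *J. Combin. Theory Ser. B* **67**, 111–151.

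[17] Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010) Channel coding rate in the finite blocklength regime, *IEEE Trans. Inform. Theory* **56**, 2307–2359.

[18] Sly, A. (2009) Reconstruction of random colourings, *Comm. Math. Phys.* **288**, 943–961.

[19] Sly, A. (2011) Reconstruction for the Potts model, *Ann. Probab.* **39**, 1365–1406.

[20] Verdú, S. and Han, T. S. (1994) A general formula for channel capacity, *IEEE Trans. Inform. Theory* **40**, 1147–1157.

[21] Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988) On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, *Probab. Theory Related Fields* **78**, 509–521.
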